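# On the Log-Periodic Threshold of a Majorizing Sequence for a Modified Newton Method with Unequal Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the decreasing majorizing sequence of a modified Newton method for equations with a nondifferentiable term. It depends on a Lipschitz constant $K$, a center–Lipschitz constant $L\le K$, the Lipschitz constant $M<1$ of the nondifferentiable term, and a bound $\eta$ on the first step. It stays positive exactly when $L\eta$ is at most a threshold $H(M)$. For every fixed $K>L$, we prove that near $M=0$ the threshold is an explicit linear function plus a power of $M$ whose leading amplitude is a nonconstant periodic function of $\log M$. Hence no o-minimal structure contains the exact criterion. For all but countably many ratios $K/L>1$, the criterion even defines the integers over the real field. We also prove that, for $K>L$, the threshold satisfies no algebraic differential equation. An explicit sufficient condition is within a factor $3/2$ of the threshold.

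**AMS (MOS) Subject Classification Codes:** 65J15, 39A20, 37F10, 12H05, 03C64

**Key Words:** Modified Newton Method, Majorizing Sequence, Center–Lipschitz Condition, Log-Periodic Oscillation, O-Minimality, Differential Transcendence.

## 1. Introduction

Let $\mathcal X,\mathcal Y$ be Banach spaces, and let $\mathcal D\subseteq\mathcal X$ be open and convex. Consider the equation

$$F(x)=0,\tag{1.1}$$

where $F:\mathcal D\to\mathcal Y$ is continuous. Given a Fréchet differentiable operator $G$ that approximates $F$, one can apply the modified Newton method

$$x_{n+1}=x_n-G'(x_n)^{-1}F(x_n).\tag{1.2}$$

Following Argyros [4], suppose that $G'(x_0)$ is boundedly invertible and that, for $x,y\in\mathcal D$,

$$\begin{aligned}
\|G'(x_0)^{-1}F(x_0)\|&\le\eta,\\
\|G'(x_0)^{-1}((F-G)(x)-(F-G)(y))\|&\le M\|x-y\|,\\
\|G'(x_0)^{-1}(G'(x)-G'(y))\|&\le K\|x-y\|,\\
\|G'(x_0)^{-1}(G'(x)-G'(x_0))\|&\le L\|x-x_0\|.
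\end{aligned}\tag{1.3}$$

Throughout, $0<L\le K$, $0\le M<1$ and $\eta\ge0$. In [4] the method is majorized by the sequence

$$t_0=\frac1L,\quad t_1=t_0-\eta,\quad
t_{n+1}=t_n-\frac{(K(t_{n-1}-t_n)+2M)(t_{n-1}-t_n)}{2Lt_n}.\tag{1.4}$$

Call the data *admissible* if every $t_n$ is positive. The sequence is then nonincreasing and convergent. Two sufficient conditions discussed in [4] are

$$2K\eta\le(1-M)^2\tag{1.5}$$

and, when $M=0$,

$$2\overline K\eta\le1,\qquad \overline K=\tfrac18\Big(K+4L+\sqrt{K^2+8KL}\Big).\tag{1.6}$$

The method and conditions of type (1.5) go back to [18], [12], [17]. Further sufficient conditions, for this sequence and its refinements, appear in [2], [3], [5], [6].

We ask: *how does the largest admissible $\eta$ change when a small nondifferentiable term is introduced, and can a formula follow it?*

Fix $K$ and $L$, write the largest admissible $\eta$ as $H(M)/L$, and set

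$$\beta=\frac{1+\sqrt{1+8L/K}}2,\qquad \gamma=1-\frac1\beta,\qquad \sigma=\frac{\log(2\beta)}{\log\beta}\ge2.$$

Our main result (Lemma 5 and Theorem 8) is that

$$H(M)=\gamma(1-\beta M)+M^\sigma\big(P(\log M)+O(M)\big)\qquad(M\to0^+),\tag{1.7}$$

where $P$ is positive, analytic and periodic, and **$P$ is constant if and only if $K=L$**.

When $K>L$, this limits every sufficient condition for admissibility built from arithmetic operations, roots, real exponentials and logarithms, and quantifiers over auxiliary real parameters. Any such condition misses the threshold by at least a constant times $M^\sigma$ along a sequence $M\to0$ (Corollary 9). Trigonometric functions cannot give an exact formula either, since $H$ then satisfies no algebraic differential equation on any interval (Theorem 11). All necessity statements about $H$ concern the sequence (1.4). The iteration (1.2) may converge for inadmissible data.

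Several of our tools have precedents. Alsmeyer, Hu and Mallein [1] construct a critical curve for a similar planar recursion in the Derrida–Retaux model. Lemma 1 is an instance of the parabolic curves of Écalle and Hakim [9]. Nonconstant periodic amplitudes occur in the iteration of one variable in Karlin and McGregor [11] and in Derrida, Itzykson and Luck [8]. In our problem the map induced on the critical curve is not known explicitly, so we study the complete analytic continuation of that curve. Using complex continuation to obstruct connections between fixed points is in the spirit of Ushiki [15]. Section 4 follows the tradition of Hölder and Ritt [13]; see also [7].

## 2. Semilocal convergence using the critical majorizing sequence

Put

$$a=\frac K{2L},\qquad c=-\frac1a,\qquad f(\xi)=\xi^2+c,\qquad \kappa=\frac1\gamma-2.$$

Then $f(\beta)=\beta$, and

$$\frac1\gamma=a\beta+1=\frac{2\overline K}L,\qquad a\gamma=(1-\gamma)^2,\qquad \kappa=\frac{(2a-1)\beta}{\beta+1}<a.$$

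For $M>0$, let $u_n=Lt_n/M$ and $d_n=u_n-u_{n+1}$. Then $(u_n,d_n)$ is the orbit of $(1/M,L\eta/M)$ under

$$T(u,d)=\Big(u-d,\ \frac{d(1+ad)}{u-d}\Big).\tag{2.1}$$

We use two other systems of birational coordinates. For $m=1/u$, $h=d/u$ and $\omega=h-\gamma(1-\beta m)$, substitution gives

$$m\circ T=\frac m{1-h},\qquad h\circ T=\frac{h(ah+m)}{(1-h)^2},\qquad \omega\circ T=\omega\,\frac{1+\kappa h}{(1-h)^2}.\tag{2.2}$$

For $\xi=(u-d)/(1+ad)$ and $\mu=1/(ad)$, it gives

$$\mu\circ T=\mu\xi,\qquad \xi\circ T=N(\xi,\mu):=\xi+\frac{f(\xi)-\xi}{1+\mu\xi}.\tag{2.3}$$

The two systems are related by $\omega=\gamma(ah+m)(\beta-\xi)$.

Finally, let $J(u,d)=(u-1)^2-2ud$. If $u_1=u-d\ne0$, then

$$(u_1,d_1)=T(u,d)\iff J(u,d)-J(u_1,d_1)=(2a-1)d^2.\tag{2.4}$$

**Lemma 1.** *Let $S=\{\zeta\in\mathbb C:|\arg(\zeta-\rho)|<3\pi/4\}$, with $\rho>0$ large. There is a holomorphic function $v=O(1/|\zeta|)$ on $S$, real on the real axis, such that*

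$$z(\zeta)=\Big(1+\frac2\zeta,\ \frac{2(1+v(\zeta))}{\zeta^2}\Big),\qquad g(\zeta)=\frac{\zeta^2}{\zeta-1-v(\zeta)}$$

*satisfy $g(S)\subseteq S$ and $T\circ z=z\circ g$. Moreover, $|g(\zeta)-\zeta-1|\le1/10$ and $g(\zeta)=\zeta+1+O(1/|\zeta|)$.*

*Proof.* Let $\mathcal V$ consist of the holomorphic functions on $S$ that are real on the real axis and bounded by $1/20$. This set is convex, and compact for locally uniform convergence.

If $\rho$ is large, every $v\in\mathcal V$ gives $|g(\zeta)-\zeta-1|\le1/10$. Hence $g(S)\subseteq S$, and the iterates of $g$ satisfy

$$|g^n(\zeta)|\ge|\zeta+n|-n/10\ge(|\zeta|+n)/4.$$

Write $d(\zeta)$ for the second coordinate of $z(\zeta)$, and define $\hat v$ by

$$\Big(1+\frac2\zeta\Big)(1+\hat v(\zeta))=1-(2a-1)\frac{\zeta^2}4\sum_{n\ge0}d(g^n(\zeta))^2.$$

The series converges uniformly and is $O(|\zeta|^{-3})$, with a constant independent of $v$ and $\rho$. Thus $\hat v=O(1/|\zeta|)$, and for large $\rho$ the map $v\mapsto\hat v$ is a continuous self-map of $\mathcal V$.

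The Schauder–Tychonoff theorem gives a fixed point. For this $v$,

$$J(z(\zeta))=(2a-1)\sum_{n\ge0}d(g^n(\zeta))^2.$$

The first coordinates of $T\circ z$ and $z\circ g$ agree by the definition of $g$. Now (2.4) gives $T\circ z=z\circ g$. □

**Lemma 2.** *There is a positive real analytic function $\varphi$ on $(1,\infty)$, with $0<\varphi'<1$, whose graph $\Gamma$ contains $z(\zeta)$ for large real $\zeta$. The map $T$ is an analytic diffeomorphism of $\Gamma$, and all forward orbits in $\Gamma$ tend to $(1,0)$. Along each such orbit, $\xi_n=d_n/d_{n+1}$ satisfies*

$$1<\xi_{n+1}<\xi_n<\beta.\tag{2.5}$$

*Proof.* By Cauchy's estimate, both coordinates of $z$ have negative derivative for large real $\zeta$. This gives a forward invariant analytic graph of positive slope over some interval $(1,U_0)$. Its orbits tend to $(1,0)$.

Apply the inverse branch $(u_1,d_1)\mapsto(u_1+d,d)$, where $d$ is the positive root of $d+ad^2=u_1d_1$. Along the graph, $d$ has positive derivative with respect to $u_1$. The image is therefore an analytic graph with slope in $(0,1)$ over an interval $(1,U_1)$, and it extends the original graph. On repeating this step, the increments $U_{n+1}-U_n$ are positive and nondecreasing. The union of these graphs is $\Gamma$.

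Along an orbit, $\xi_n\to1$. By (2.3),

$$\xi_{n+1}-\xi_n=\frac{(\xi_n-\beta)(\xi_n+\beta-1)}{1+\mu_n\xi_n}.$$

If some $\xi_n$ were at least $\beta$, all later terms would be too. Thus $0<\xi_n<\beta$ for all $n$, and (2.5) follows. □

Define $H(0)=\gamma$ and $H(M)=M\varphi(1/M)$ for $0<M<1$.

**Theorem 3.** *The data are admissible if and only if $L\eta\le H(M)$, and in that case $t_n>M/L$ for all $n$. Furthermore,*

$$\frac{(1-M)^2}{2+\kappa(1-M)}\le H(M)\le\frac{(1-M)^2}{2+(2a-1)(1-M)/3},\tag{2.6}$$

*and, for $0<M<1$,*

$$\gamma(1-\beta M)<H(M)\le\gamma(1-M).\tag{2.7}$$

*Proof.* Let $M>0$. Consider two orbits with $u_0=u_0'$ and $0\le d_0\le d_0'$, and suppose all $u_n'$ are positive. By induction,

$$0\le d_n\le d_n',\qquad u_n\ge u_n'+(d_0'-d_0)\quad(n\ge1).$$

Taking $d_0'=\varphi(u_0)$ proves sufficiency and gives $u_n>1$. If some $d_0'>\varphi(u_0)$ were admissible, taking $d_0=\varphi(u_0)$ would give $\lim u_n'<1$. Then $d_n'$ would eventually increase by (2.1), contradicting $\sum d_n'<\infty$.

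For $M=0$, the numbers $h_n=(t_n-t_{n+1})/t_n$ obey $h_{n+1}=ah_n^2/(1-h_n)^2$. The factor $ah/(1-h)^2$ increases on $[0,1)$ and equals $1$ at $\gamma$. Hence all $h_n$ are less than $1$ exactly when $L\eta=h_0\le\gamma$.

Now take the orbit in $\Gamma$ with $u_0=1/M$, and put $s_n=u_n-1=\sum_{k\ge n}d_k$. By (2.5), $\omega>0$ on $\Gamma$ and $s_0\ge d_0/\gamma$. This is (2.7). Summing (2.4) gives

$$s_0^2=2u_0d_0+(2a-1)\sum_{n\ge0}d_n^2.\tag{2.8}$$

We also have

$$d_ns_n-d_{n+1}s_{n+1}=d_n^2+(d_n-d_{n+1})s_{n+1}.\tag{2.9}$$

By (2.5), $s_{n+1}\ge d_{n+1}/(1-1/\xi_n)$. The last term in (2.9) is therefore at least $d_nd_{n+1}\ge d_n^2/\beta$. Summing, and using (2.8), we find that at every point of $\Gamma$

$$s_0^2\le d_0(2u_0+\kappa s_0).$$

This is the lower bound in (2.6). Applied at index $n+1$, it gives $s_{n+1}^2\le d_n(2u_{n+1}+as_{n+1})$. Therefore

$$(d_n-d_{n+1})s_{n+1}=\frac{d_n(s_{n+1}^2-ad_ns_{n+1})}{u_{n+1}}\le2d_n^2.$$

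Thus $d_0s_0\le3\sum d_n^2$, and (2.8) gives the upper bound. The case $M=0$ of (2.6) follows by continuity, using (2.7). □

**Theorem 4.** *Assume (1.3), and let $\mathcal D$ contain the closed ball of radius $(1-M)/L$ about $x_0$. Suppose that $L\eta\le H(M)$, which holds in particular if*

$$2\big(ML+(1-M)\overline K\big)\eta\le(1-M)^2.\tag{2.10}$$

*Then (1.2) is well defined and converges to a solution $x^\star$ of (1.1). With $t^\star=\lim t_n$, we have $\|x_n-x^\star\|\le t_n-t^\star$.*

*Proof.* Condition (2.10) comes from the lower bound in (2.6). The rest is the majorization argument of [4].

Normalize $G'(x_0)=I$, and suppose $\|x_k-x_{k-1}\|\le t_{k-1}-t_k$ for $1\le k\le n$. Then $x_n$ lies in the ball, and the Banach lemma gives $\|G'(x_n)^{-1}\|\le1/(Lt_n)$. By (1.2) and (1.3),

$$\|F(x_n)\|\le\tfrac K2(t_{n-1}-t_n)^2+M(t_{n-1}-t_n).$$

Hence $\|x_{n+1}-x_n\|\le t_n-t_{n+1}$. It follows that $\{x_n\}$ is Cauchy, that $F(x_n)\to0$, and that the error bound holds. □

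## 3. Oscillation of the threshold

We regard $T$ as a rational map of the complex projective plane $\mathbb P^2$. Let $q$ be the fixed point $(m,h)=(0,\gamma)$ on the line at infinity. At $q$ we have $(\xi,\mu)=(\beta,0)$. The curve $\Gamma$ is given by $(m,h)=(M,H(M))$, so by (2.7) its backward orbits tend to $q$.

**Lemma 5.** *Expansion (1.7) holds with a positive real analytic function $P$ of period $\log\beta$. More precisely, there are holomorphic coordinates $(Z,W)$ centered at $q$ in which*

$$T(Z,W)=(\beta Z,2\beta W),\qquad \Gamma:\ W=Z^\sigma P(\log Z),\quad Z>0.$$

*Proof.* By (2.2), $m\circ T=\beta m\,e_1$ and $\omega\circ T=2\beta\omega\,e_2$, where $e_1,e_2$ are holomorphic and equal to $1$ at $q$. The local inverse of $T$ is a contraction. Hence

$$Z=m\prod_{n\ge1}(e_1\circ T^{-n})^{-1},\qquad W=\omega\prod_{n\ge1}(e_2\circ T^{-n})^{-1}$$

are linearizing coordinates. Both products are real at real points and equal $1+O(|m|+|\omega|)$.

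We check that $Z$ is a parameter on $\Gamma$ near $q$. Let $(u_1,d_1)=T(u,d)$ on $\Gamma$, and put $\theta=\varphi'(u)$ and $\theta_1=\varphi'(u_1)$. Differentiating $u_1d_1=d+ad^2$ gives

$$\frac\theta{1-\theta}=\frac{d_1+u_1\theta_1}{1+2ad}=\frac{\gamma+\theta_1}{2(1-\gamma)}+o(1)\qquad(u\to\infty).$$

Consequently

$$\theta-\gamma=\frac{1-\gamma}{2-\gamma+\theta_1}(\theta_1-\gamma)+o(1).$$

The fraction is at most $1/2$, and $\theta$ is bounded. Taking upper limits of absolute values shows that $\varphi'(u)\to\gamma$. Thus $MH'(M)=H(M)-\varphi'(1/M)\to0$, and $dZ/dM\to1$ along $\Gamma$.

It follows that $W/Z^\sigma$ is a positive analytic function $P(\log Z)$ on $\Gamma$ near $q$. It is periodic because $\Gamma$ is invariant and $\beta^\sigma=2\beta$. Finally, $Z=M(1+O(M))$ and $W=\omega(1+O(M))$ on $\Gamma$, which gives (1.7). □

The assumption $K>L$ means that $-2<c<0$. We will use it through the following fact, which fails for the Chebyshev polynomial $\xi^2-2$ corresponding to $K=L$.

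**Lemma 6.** *Let $-2<c<0$, and let $E\subset\mathbb C$ be finite. If $f^{-1}(E\setminus\{c\})\subseteq E$, then $E\subseteq\{c\}$. If $x\in E\iff f(x)\in E$ for all $x\ne0$, then $E$ is empty.*

*Proof.* Every point other than $c$ has two preimages, both nonzero. The first hypothesis therefore gives $2|E\setminus\{c\}|\le|E|$. If $E\not\subseteq\{c\}$, this forces $E=\{y,c\}=f^{-1}(y)$ for some $y$. Then $y=-c$ and $c^2+c=-c$, which is excluded.

The second hypothesis implies the first. It also excludes $E=\{c\}$, since $c\ne0$ and $f(c)\ne c$. □

We now continue $\Gamma$ analytically as far as possible. Let $\mathfrak G$ be the set of germs of irreducible analytic curves at points of $\mathbb P^2$, and let $j:\mathfrak G\to\mathbb P^2$ send a germ to its base point. Injective Puiseux parametrizations are charts that make each component of $\mathfrak G$ a Riemann surface. Every nonconstant holomorphic map from a Riemann surface to $\mathbb P^2$ lifts uniquely through $j$, by taking the germs of its image.

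Identify each point of $\Gamma$ with the germ of the complexification of $\Gamma$ there. Let $\Sigma$ be the component of $\mathfrak G$ containing $\Gamma$. The meromorphic map $T\circ j$ on $\Sigma$ extends to a holomorphic map into $\mathbb P^2$. Its lift is a nonconstant holomorphic map

$$R:\Sigma\to\Sigma$$

that agrees with $T$ on $\Gamma$. We regard $\xi$ and $\mu$ as meromorphic functions on $\Sigma$.

By uniformization, $\Sigma$ is either hyperbolic (covered by the disk) or is the sphere, $\mathbb C$, $\mathbb C^*$ or a torus.

**Lemma 7.** *Let $K>L$, and suppose that $\Sigma$ is not hyperbolic. Then $\Sigma$ can be identified with $\mathbb C$ so that $R(w)=w+1$. Moreover, for some $w_0\in\Gamma$,*

$$j(w_0+it)\to(u,d)=(1,0)\qquad(t\to+\infty).\tag{3.1}$$

*Proof.* (1) *The map $R$ is injective.* Off the line $u=d$ and the line at infinity, two points have the same image under $T$ exactly when they coincide or are exchanged by the projective involution

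$$\iota(u,d)=(u-2d-1/a,\ -d-1/a).$$

This involution also acts on $\mathfrak G$.

Suppose $R$ is not injective. Since $R$ is open, there are distinct noncritical points $x,x'$ with the same image. For any such pair there is a local biholomorphism $\psi$ with $\psi(x)=x'$ and $R\circ\psi=R$. By the identity theorem, $j\circ\psi$ equals $j$ or $\iota\circ j$. Uniqueness of lifts gives $x'=\iota x$. Hence $\iota\Sigma=\Sigma$ and $R\circ\iota=R$. Also, every point has at most two preimages counted with multiplicity, since otherwise some nearby point would have three noncritical preimages.

If $\Sigma$ is $\mathbb C$ or $\mathbb C^*$, Picard's theorem now shows that $R$ is, respectively, a quadratic polynomial or a map $w\mapsto Cw^{\pm2}$. In the remaining cases $\Sigma$ is compact. So in every case $R$ is surjective, and the full backward orbit of any point is relatively compact in $\Sigma$. In particular, a backward orbit in $\Gamma$ has an accumulation point $x_*\in\Sigma$, and $j(x_*)=q$.

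Let $B$ be the set of points of $\bigcup_{n\ge0}R^{-n}(x_*)$ at which $\mu=0$ and $\xi$ is finite. It is finite, because the zeros of $\mu$ do not accumulate in $\Sigma$. The set $E=\xi(B)$ contains $\beta$.

By (2.3) and the definition of $\iota$,

$$\mu\xi=\mu\circ R,\qquad \xi^2+(\mu\circ R)\xi+c=(1+\mu\circ R)(\xi\circ R),\qquad \xi\circ\iota=-\xi-\mu\circ R.$$

Let $x\in B$ with $\xi(x)\ne c$, and let $R(x')=x$. The second identity shows that $\xi(x')$ is finite and that $\xi(x')^2=\xi(x)-c\ne0$. The first then gives $\mu(x')=0$. The same holds at $\iota x'$, and $\xi(\iota x')=-\xi(x')$. Thus $f^{-1}(E\setminus\{c\})\subseteq E$. Since $\beta\in E$ and $\beta\neq c$, this contradicts Lemma 6.

(2) *The map $R$ is a translation of $\mathbb C$.* An injective holomorphic self-map of a nonhyperbolic surface is an automorphism. On a torus, an automorphism is an isometry of a flat metric, so every orbit is recurrent. Orbits in $\Gamma$ are not recurrent. Hence $\Sigma$ is the sphere with at most two punctures, and $R$ is a Möbius map.

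Let $\chi:S\to\Sigma$ be the lift of the map $z$ of Lemma 1. It is injective and satisfies $\chi\circ g=R\circ\chi$. Since $g$ has no fixed point, $\chi$ omits the fixed points of $R$. Choose a coordinate in which $R(w)=\lambda w$ with $\lambda\ne1$, or $R(w)=w+1$. Then $\chi$ is a univalent holomorphic function. Koebe's distortion theorem and Lemma 1 give

$$\chi(g(\zeta))-\chi(\zeta)=\chi'(\zeta)(1+o(1)),\tag{3.2}$$

uniformly as $\operatorname{dist}(\zeta,\partial S)\to\infty$.

If $R(w)=\lambda w$, then $\chi$ omits $0$, and Koebe's one-quarter theorem gives $\chi'/\chi\to0$. Then (3.2) forces $\lambda=1$, a contradiction. So $R(w)=w+1$, and $\Sigma$ is $\mathbb C$ or the sphere. On the sphere, forward and backward orbits would have the same limit. For orbits in $\Gamma$, their images under $j$ tend to the distinct points $(1,0)$ and $q$. Hence $\Sigma=\mathbb C$.

(3) *Proof of (3.1).* Now (3.2) says that $\chi'\to1$ uniformly as $\operatorname{dist}(\zeta,\partial S)\to\infty$. For large real $\zeta_0$, we therefore have $|1/\chi'-1|<1/2$ on the cone

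$$\zeta_0+\{\zeta:\pi/4\le\arg\zeta\le3\pi/4\}.$$

The solution of $\dot\zeta=i/\chi'(\zeta)$ with $\zeta(0)=\zeta_0$ exists for all $t\ge0$, stays in this cone, and tends to infinity. With $w_0=\chi(\zeta_0)$, we get $j(w_0+it)=z(\zeta(t))\to(1,0)$. □

**Theorem 8.** *The function $P$ in (1.7) is constant if and only if $K=L$.*

*Proof.* If $K=L$, then (2.6) gives $H(M)=(1-M)^2/2$, so $P\equiv1/2$.

Let $K>L$, and suppose $P\equiv P_0$. On a left half-plane, define a map $k$ into $\mathbb P^2$ by

$$(Z,W)(k(s))=(\beta^s,\ P_0(2\beta)^s).$$

For real $s$ it parametrizes $\Gamma$ near $q$. Its lift $\hat k$ therefore takes values in $\Sigma$, and $\hat k(s+1)=R(\hat k(s))$. This equation extends $\hat k$ to a nonconstant holomorphic map $\mathbb C\to\Sigma$ with $\hat k(\mathbb R)=\Gamma$. By Liouville's theorem, $\Sigma$ is not hyperbolic. By Lemma 7, $\hat k$ is an entire function with

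$$\hat k(s+1)=\hat k(s)+1.\tag{3.3}$$

Suppose $\sigma$ is rational. Then $k$, and hence $\hat k$, has a nonzero imaginary period. The derivative $\hat k'$ is entire and doubly periodic, so it is constant. By (3.3) it equals $1$, which is incompatible with a period of $\hat k$.

Suppose $\sigma$ is irrational. Then $k$ is injective on the half-plane, and (3.3) makes $\hat k$ injective on $\mathbb C$. Thus $\hat k(s)=s+C$. Write $w_0=\hat k(s_0)$ with $s_0$ real. By simultaneous approximation, there are real numbers $y_l\to+\infty$ with $\beta^{iy_l}\to1$ and $2^{iy_l}\to1$. For a large fixed $n$,

$$k(s_0-n+iy_l)\to k(s_0-n).$$

The map $T^n$ is continuous at this point of $\Gamma$. Hence $j(w_0+iy_l)\to j(w_0)\ne(1,0)$, contradicting (3.1). □

Below, "definable" means first-order definable with real parameters. An expansion of the ordered real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. In such a structure, definable functions of one variable have one-sided limits in $[-\infty,\infty]$. We use two published results.

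- The real field with $\exp$ is o-minimal (Wilkie [16]). More generally, adjoining $\exp$ to any o-minimal expansion of the real field preserves o-minimality (Speissegger [14]).
- If $b_1,b_2>1$ and $\log b_1/\log b_2$ is irrational, then $(\mathbb R,+,\cdot,b_1^{\mathbb Z},b_2^{\mathbb Z})$ defines $\mathbb Z$ (Hieronymi [10]).

**Corollary 9.** *Fix $K>L$, and let $\mathcal A$ be the set of admissible pairs $(M,\eta)$.*

(1) *The set $\mathcal A$ is not definable in any o-minimal expansion of the real field.*

(2) *If $\widetilde H$ is definable in such an expansion and $\widetilde H\le H$ near $0^+$, then*

$$\limsup_{M\to0^+}\frac{H(M)-\widetilde H(M)}{M^\sigma}\ge\max P-\min P>0.$$

(3) *If $\sigma$ is irrational, which excludes only countably many ratios $K/L$, then $(\mathbb R,+,\cdot,\mathcal A)$ defines $\mathbb Z$.*

*Proof.* The function $\omega(M)=H(M)-\gamma(1-\beta M)$ is definable from $\mathcal A$. For $t>0$,

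$$\frac{\omega(tM)}{\omega(M)}=t^\sigma\frac{P(\log M+\log t)}{P(\log M)}+o(1)\qquad(M\to0^+).$$

The quotient on the right is periodic in $\log M$, so it converges only if it is constant. Comparing maxima shows that the constant must be $1$. Thus the limit exists exactly when $\log t$ is a period of $P$, and it then equals $t^\sigma$.

By Theorem 8, $P$ has a least positive period $\log b$. Both $b^{\mathbb Z}$ and $(b^\sigma)^{\mathbb Z}$ are therefore definable from $\mathcal A$. Since $b^{\mathbb Z}$ is infinite and discrete, (1) follows. Hieronymi's theorem gives (3). The exceptional ratios are countable because $\sigma$ is strictly increasing in $K/L$.

For (2), adjoin $\exp$. Then $(\widetilde H(M)-\gamma(1-\beta M))/M^\sigma$ has a limit at $0^+$. By (1.7), this limit lies in $[-\infty,\min P]$, and the inequality follows. □

## 4. Differential transcendence of the threshold

Functions such as $M^\sigma\cos(\log M)$ oscillate and still satisfy algebraic differential equations, so excluding such equations needs a separate argument. We first treat the limit $\mu\to0$ of (2.3).

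Let $\xi,p_1,p_2,\dots$ be independent variables, with derivation $\partial\xi=1$, $\partial p_i=p_{i+1}$. Define an endomorphism $\tau_0$ of $\mathbb C(\xi,p_1,p_2,\dots)$ by

$$\tau_0\xi=f(\xi),\qquad \tau_0p_1=\frac{p_1+1/\xi}{2\xi},\qquad \tau_0p_{i+1}=\frac{\partial(\tau_0p_i)}{2\xi}.$$

By induction, with $p_0=1$ and suitable constants $c_{il}$,

$$(2\xi)^i\tau_0p_i=p_i+\sum_{l=0}^{i-1}c_{il}\,\xi^{l-i}p_l.\tag{4.1}$$

**Lemma 10.** *Let $-2<c<0$ and $0\ne Q\in\mathbb C(\xi,p_1,p_2,\dots)$.*

(1) *If $\tau_0Q/Q\in\mathbb C(\xi)$, then $Q\in\mathbb C(\xi)$.*

(2) *If $\tau_0Q=C\xi^nQ$ with $C\in\mathbb C$ and $n\in\mathbb Z$, then $C=1$.*

*Proof.* (1) On $\mathbb C(\xi)[p_1,\dots,p_r]$, the map $\tau_0$ is an embedding of the coefficient field followed by an invertible affine substitution. It therefore preserves coprimality. Treating the numerator and denominator separately, we may assume that $Q$ is a polynomial in the $p_i$.

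Give $p_i$ weight $i$, and suppose the largest weight in $Q$ is $\nu\ge1$. Normalize one coefficient of weight $\nu$ to be $1$. Then (4.1) gives

$$(2\xi)^\nu\tau_0Q=Q.\tag{4.2}$$

This relates the coefficients of $Q$ at $\xi$ and at $f(\xi)$ by a triangular matrix that is holomorphic and invertible for $\xi\ne0$. Applying Lemma 6 to the set of their finite poles shows that all the coefficients are polynomials.

A coefficient $b$ of weight $\nu$ satisfies $b\circ f=b$, so it is constant. Let $k\ge1$, and suppose the coefficients of weights strictly between $\nu-k$ and $\nu$ vanish. A coefficient $b$ of weight $\nu-k$ then satisfies

$$(2\xi)^k\,b\circ f+C'\xi^{-k}=b$$

for some constant $C'$. Regularity at $0$ gives $C'=0$, and comparison of degrees gives $b=0$. Thus $Q$ has constant coefficients and pure weight $\nu$.

For a holomorphic function $p$, write $Q[p]=Q(p,p',\dots)$. For a local biholomorphism $\psi$, put $\psi^*p=(p\circ\psi)\psi'-\psi''/\psi'$. Equation (4.2) says that

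$$Q[\psi^*p]=(\psi')^\nu\,Q[p]\circ\psi\quad\text{for all }p\tag{4.3}$$

when $\psi=f$, away from $0$. By homogeneity, (4.3) also holds for affine $\psi$. It is preserved under composition and inversion. It therefore holds throughout the group of germs at $0$ generated by the maps $t+st^2$, $s\in\mathbb C$.

This group realizes every finite jet tangent to the identity. Indeed,

$$(t+st^2)\circ(t-st^2)=t-2s^2t^3+\cdots,$$

and for $k\ge3$ the commutator of $t+st^2$ and $t+s't^k+\cdots$ is $t\pm(k-2)ss't^{k+1}+\cdots$. The coefficients can thus be prescribed one at a time.

Taking $p=0$ in (4.3) gives $Q[-\psi''/\psi']=0$. Any finite jet at $0$ occurs as the jet of some $-\psi''/\psi'$. Hence $Q=0$, a contradiction.

(2) By (1), $Q\in\mathbb C(\xi)$. Lemma 6, applied to its finite zeros and poles, shows that $Q$ is constant. Hence $C=1$. □

**Theorem 11.** *Let $K>L$. On no subinterval of $(0,1)$ does $H$ satisfy an equation $\Phi(M,H,H',\dots,H^{(r)})=0$, where $r\ge0$ and $\Phi$ is a nonzero complex polynomial.*

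*Proof.* First, $\Gamma$ lies on no algebraic curve. Otherwise $\Sigma$ would be compact, and hence hyperbolic by Lemma 7. A nonconstant holomorphic self-map of a compact hyperbolic surface is an automorphism of finite order, whereas the orbits in $\Gamma$ are infinite.

We work in the field of meromorphic functions along $\Gamma$, with the automorphism $\tau\psi=\psi\circ T$ and the derivation $\partial=d/d\xi$. Put $p_i=\partial^i\log\mu$. By (2.3),

$$\tau p_1=\frac{p_1+1/\xi}D,\qquad \tau p_{i+1}=\frac{\partial(\tau p_i)}D,\qquad D=N_\xi+\mu p_1N_\mu,\tag{4.4}$$

where

$$N=f(\xi)-\mu\xi(f(\xi)-\xi)+O(\mu^2).\tag{4.5}$$

Suppose $H$ satisfies an equation as in the statement. By analyticity it does so on all of $(0,1)$. Then $\mathbb C(\xi,\mu,p_1,p_2,\dots)$ has finite transcendence degree. Choose the least $r\ge1$ for which $p_r$ is algebraic over

$$\mathbb K=\mathbb C(\xi,\mu,p_1,\dots,p_{r-1}).$$

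The listed generators of $\mathbb K$ are algebraically independent, and $\tau\mathbb K\subseteq\mathbb K$. Let $\Pi(Y)$ be the monic minimal polynomial of $p_r$, of degree $n$. Write $\Pi^\tau$ for the polynomial obtained by applying $\tau$ to its coefficients.

All expansions below are formal expansions in $\mu$. Write $\Pi=\mu^\ell(Q+O(\mu))$ with $Q\ne0$. When applying $\tau_0$ to $Q$, we treat $Y$ as the independent variable $p_r$. Since $\partial\mu=\mu p_1$, formulas (4.4) reduce at $\mu=0$ to the definition of $\tau_0$.

*Case $r\ge2$.* Here $\tau p_r=Ap_r+A'$, where $A,A'\in\mathbb K$ are regular at $\mu=0$ and $A=(2\xi)^{-r}+O(\mu)$. Minimality of $\Pi$ gives

$$\Pi^\tau(AY+A')=A^n\Pi(Y).$$

Comparing leading terms yields $\xi^\ell\tau_0Q=(2\xi)^{-rn}Q$. This contradicts Lemma 10(2).

*Case $r=1$.* Put $D(Y)=N_\xi+\mu N_\mu Y$. Minimality shows that

$$D(Y)^n\,\Pi^\tau\!\left(\frac{Y+1/\xi}{D(Y)}\right)$$

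is a multiple of $\Pi(Y)$ by an element of $\mathbb K=\mathbb C(\xi,\mu)$. Comparing leading terms and using Lemma 10(1), we find that $Q$ is independent of $Y$.

Extend the order in $\mu$ to an algebraic closure of $\mathbb K$, and write $o(1)$ for elements of positive order. Since $Q$ is independent of $Y$, every root of $\Pi$ has negative order. Hence the conjugates $y_1,\dots,y_n$ of $y=1/(\mu p_1)=d\xi/d\mu$ all have order greater than $-1$.

We have $\tau y=(N_\mu+N_\xi y)/(\xi+\mu y)$, which is an invertible fractional linear function of $y$ over $\mathbb K$. By (4.5), the conjugates of $\tau y$ are

$$\tilde y_i=\big(2y_i-f(\xi)+\xi+o(1)\big)(1+o(1)).$$

Let $e_k\in\mathbb K$ be the $k$th elementary symmetric function of the $y_i$. Then $\tau e_k$ is the corresponding function of the $\tilde y_i$.

Suppose exactly $k\ge1$ of the $y_i$ have negative order. Their product is the unique term of least order in $e_k$, so $\tau e_k=2^ke_k(1+o(1))$. The leading coefficient $b\in\mathbb C(\xi)$ of $e_k$ then satisfies $\xi^{\ell'}b\circ f=2^kb$ for some integer $\ell'$. This contradicts Lemma 10(2).

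So all the $y_i$ have nonnegative order, and $e_1/n=b(\xi)+O(\mu)$ for a rational function $b$ with

$$b\circ f=2b-f+\xi.$$

By Lemma 6, $b$ has no finite poles. The polynomial $b_1=b+\xi$ satisfies $b_1\circ f=2b_1-\xi$. This is impossible for constant $b_1$, and comparison of degrees excludes nonconstant $b_1$. □

## 5. Special cases and applications

(1) **Cases $K=L$ and $M=0$.** Condition (2.10) reduces to (1.5) and to (1.6), respectively, and is exact for (1.4) in both cases. If $K>L$, then $L<\overline K<K$, so (2.10) is strictly weaker than (1.5) for every $M\in[0,1)$. This gives a general comparison, where [4] compares its criteria for $F\neq G$ through numerical examples.

(2) **Accuracy of the explicit condition.** By (2.6), admissibility requires

$$2\Big(ML+(1-M)\frac{K+5L}6\Big)\eta\le(1-M)^2.\tag{5.1}$$

Since $\overline K\le(K+4L)/4$, the largest admissible $\eta$ is at most $3/2$ times the value allowed by (2.10).

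As $M\to1$ with $K,L$ fixed, both values are asymptotic to $(1-M)^2/(2L)$. In this limit (2.10) is asymptotically optimal even for the existence of a solution. Indeed, the real functions $G(x)=x-Lx^2/2$ and $F(x)=G(x)-Mx-\eta$ satisfy (1.3) at $x_0=0$, and $F$ has no zero if $2L\eta>(1-M)^2$.

(3) **A sharper first step.** As in [6], one may replace $K$ by $L$ when computing $t_2$. Put $h=L\eta$. Applying Theorem 3 from index $1$ onward shows that this refined sequence stays positive exactly when

$$h+M<1\quad\text{and}\quad\frac{h(h/2+M)}{(1-h)^2}\le H\Big(\frac M{1-h}\Big).$$

For $M=0$ this is the condition $(4L+\sqrt{KL}+\sqrt{KL+8L^2})\eta\le4$ of [6].

For a fixed value of $M/(1-h)$, the left side of the second inequality runs through $[0,\infty)$ as $h$ runs through $[0,1)$. Thus $H$ is definable from the refined region, and parts (1) and (3) of Corollary 9 hold for that region too.

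**Example 1.** Let $K=8$ and $L=3$. Then $\beta=3/2$, $\gamma=1/3$, and

$$H(M)=\frac13-\frac M2+M^\sigma\big(P(\log M)+O(M)\big),\qquad \sigma=\frac{\log3}{\log(3/2)},$$

with $P$ nonconstant. Since $\sigma$ is irrational, this single planar region $\mathcal A$ defines the integers over the real field.

For $M=1/2$, condition (1.5) allows $\eta\le1/64$, while (2.10) allows $\eta\le1/30$. By (5.1), no $\eta>3/82$ is admissible.

**Example 2.** Take the constants $K=3.02$, $L=2.51$, $M=0.1$ of [4, Example 1]. Condition (1.5) allows $\eta\le0.1341\ldots$, while the exact bound lies between $0.1522$ and $0.1566$.

The value $\eta=0.17$, which is accepted there through the alternative conditions (3.5)–(3.6) of that paper, is therefore inadmissible. Direct computation confirms this: $t_2\approx0.1226$, $t_3\approx0.0334$ and $t_4\approx-0.217$.

## Conclusion

The threshold of the majorizing sequence (1.4) is a quadratic polynomial in $M$ when $K=L$. For every $K>L$, it oscillates log-periodically at the exact order $M^\sigma$, lies outside every o-minimal structure, and satisfies no algebraic differential equation. The explicit condition (2.10) is within a factor $3/2$ of it, is exact when $K=L$ or $M=0$, and is asymptotically exact as $M\to1$.
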